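\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rvar}{\rho_n^{\rm var}}
\newcommand{\rexp}{\rho_n^{\rm exp}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\kl}{kl}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An elementary approach to the variational refinement\\ of Hoeffding's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moucer, Taylor and Bach refine Hoeffding's inequality by optimizing over all products of
univariate functions that dominate the indicator of the tail event. They evaluate the optimum
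through a convex reformulation, an enumeration of extreme points and, for two variables, a case
analysis of optimality conditions.

We replace these steps by two elementary ones: Bernoulli's inequality gives an upper bound, and
sorting the factors gives a matching lower bound. The argument covers any number of variables
with arbitrary means. It leaves a convex problem in one real variable, which a quadratic equation
solves when the means are equal. We also give a short direct proof of the general variational
formula.
\end{abstract}

\noindent\textbf{Subject classifications:} 60E15, 90C25, 60F10.

\section*{Introduction.}

A concentration inequality bounds the probability of a large deviation using partial information
on the distributions. The basic example is due to \citet{H63}: independent random variables
$X_1,\ldots,X_n$ in $[0,1]$ with means $\mu_1,\ldots,\mu_n$ satisfy, for $t\ge0$,
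\begin{equation}\label{eq:hoeffding}
\Prob\Big(\sum_{i=1}^n(X_i-\mu_i)\ge nt\Big)\le e^{-2nt^2}.
\end{equation}
The best possible right-hand side is the value of a problem of moments. Given $\X\subset\R$ and
functions $F:\X^n\to[0,\infty)$ and $g_i:\X\to\R^m$, this problem reads
\begin{equation}\label{eq:rho}
\rho_n=\sup\ \E[F(X_1,\ldots,X_n)]\quad\text{over independent $X_i\in\X$ such that }
\forall i,\ \E[g_i(X_i)]=\mu_i .
\end{equation}
It was already considered by \citet{H55}. For one variable it is linear in the distribution and has
a classical duality theory \citep{I64,K68}. For several variables, independence makes it nonconvex.

The usual proof of~\eqref{eq:hoeffding} dominates $F$ by a product of exponentials. \citet{MTB24}
allow any \emph{product-function} $U(x)=\prod_i u_i(x_i)\ge F(x)$, with $u_i:\X\to[0,\infty)$.
Write $\rho_n^U$ for the value of~\eqref{eq:rho} with $U$ in place of $F$. The main theoretical
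result of their paper concerns the best bound of this form, denoted by $\rvar$. It is spread over
several statements, which we group as follows.
\begin{itemize}
\item[(A)] The factors can be taken affine in $g_i$, and $\log\rvar$ is the value of a
finite-dimensional convex problem (their Propositions 2 and 3).
\item[(B)] In the setting of~\eqref{eq:hoeffding}, $\rvar$ refines the bounds of Chernoff and
Hoeffding. It is computed by a convex program with $O(n)$ constraints for equal means, and with
$O(n^2)$ constraints for two blocks of equal means. For equal means it has the large deviation
rate, and a closed form when $n=2$. Bernoulli variables are extremal for the optimal
product-function (their Section 2 and Appendix B).
\end{itemize}
Most of the work goes into (B). The authors start from (A), reduce the number of unknowns by
symmetry, and list the vertices of the tail polytope up to permutations, once for equal means and
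once for two blocks. For $n=2$ they then solve two Karush--Kuhn--Tucker (KKT) systems case by
case. For arbitrary means, their program has exponentially many constraints. We know of no other
proof. Their paper also improves on Bennett's and Bernstein's inequalities numerically, using a
known sum-of-squares hierarchy; those experiments are not our subject.

Two other lines of work are close to ours. First, \citet{SSS95} bound the elementary symmetric
polynomials of $x\in[0,1]^n$ from below in terms of $\sum_ix_i$; see also
\citet[Lemma 2.1]{SSV26}. Our Lemma~\ref{lem:bernoulli} is a generating-function version of that
bound, in the spirit of \citet{H56}, and we do not claim it as new. Second, \citet{B04} and
\citet{PRW15} dominate the tail indicator by convex functions of the sum. For equal means, their
optimized bounds are at least as good as the one studied here. Moreover,
\citet[Proposition 2.2]{PRW15} show that submultiplicative increasing convex functions do no
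better than exponentials at integer thresholds. These works do not determine the optimum over all
product-functions.

\paragraph{Research questions and assumptions.}
We ask whether $\rvar$ can be computed without describing the constraint set or solving
optimality conditions. All functions are measurable, and we discard the trivial case $F\equiv0$.
Each $\mu_i$ lies in the relative interior of $M_i=\conv g_i(\X)$. This is the interiority
condition under which \citet{MTB24} invoke strong duality. For means on $[0,1]$ it says that
$0<\mu_i<1$.

\paragraph{Contributions.}
We prove (A) and (B) without using any result of \citet{MTB24}.
\begin{enumerate}
\item For (A), one cycle of three inequalities gives both assertions together
(Theorem~\ref{th:general}). The ingredients are standard: a supporting hyperplane, and a rescaling
of the factors as in the original proof.
\item For (B), the simplification is substantial. We sort the factors of an arbitrary competitor
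and test it at one point. This shows that all the factors can be taken equal, \emph{even when the
means differ}, and gives a one-variable formula for $\rvar$ (Theorem~\ref{th:main}). The proof
uses neither (A), nor duality, nor extreme points, nor KKT conditions. To our knowledge, this step
and the resulting identity for $\rvar$ are new.
\item The formula gives (B) in a stronger form. There is one scalar unknown for arbitrary means,
and a closed form for equal means and every $n$. For $t>0$, the gain over the Chernoff bound is
strict exactly when the threshold is not an integer.
\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:general} proves (A). Section~\ref{sec:hoeffding} proves the formula and reads (B)
off from it. Appendix~\ref{app:two} specializes to $n=2$, and Appendix~\ref{app:diff} lists four
small corrections to the original statements.

\section{The variational bound for general moments.}\label{sec:general}

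Let $\mathcal L$ be the convex cone of tuples $\ell=(\ell_1,\ldots,\ell_n)$ of affine functions
$\ell_i(y)=\alpha_i+\beta_i^\top y$ such that $\ell_i\circ g_i\ge0$ on $\X$. Following
\citet{MTB24}, define
\begin{equation}\label{eq:var}
\rvar=\inf_{\ell\in\mathcal L}\ \prod_{i=1}^n\ell_i(\mu_i)\quad\text{such that }
\forall x\in\X^n,\ F(x)\le U_\ell(x):=\prod_{i=1}^n\ell_i(g_i(x_i)).
\end{equation}
By independence, every distribution allowed in~\eqref{eq:rho} satisfies
\begin{equation}\label{eq:constant}
\E[U_\ell(X_1,\ldots,X_n)]=\prod_{i=1}^n\ell_i(\mu_i).
\end{equation}
Set $G_\ell(x)=\log F(x)-\sum_i\log\ell_i(g_i(x_i))$, with $G_\ell(x)=-\infty$ whenever $F(x)=0$,
and
\[
J(\ell)=\sum_{i=1}^n\big(\ell_i(\mu_i)-1\big)+\sup_{x\in\X^n}G_\ell(x).
\]
The function $J$ is convex on $\mathcal L$, being an affine function plus a supremum of convex
functions.

\begin{theorem}[\citealp{MTB24}]\label{th:general}
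With $U$ ranging over the product-functions that dominate $F$,
\[
\rho_n\le\inf_U\rho_n^U=\rvar=\inf_{\ell\in\mathcal L}e^{J(\ell)} .
\]
If $\ell$ solves~\eqref{eq:var}, then $\rho_n^{U_\ell}=\rvar$. In addition, suppose that $K$ is
compact, that $\{F>0\}\subset K\subset\X^n$, and that $G_\ell$ agrees on $K$ with a convex
function on $\conv K$. Then the supremum in $J(\ell)$ can be restricted to the extreme points of
$\conv K$.
\end{theorem}

\begin{proof}
Identity~\eqref{eq:constant} gives $\rho_n\le\inf_U\rho_n^U\le\rvar$, and also the claim about
solutions of~\eqref{eq:var}.

Next, we show that $\rvar\le e^{J(\ell)}$. We may assume that $A=\exp(\sup G_\ell)$ is finite.
Then $(A\ell_1,\ell_2,\ldots,\ell_n)$ is feasible in~\eqref{eq:var}. Its value is
$A\prod_i\ell_i(\mu_i)\le e^{J(\ell)}$, because $y\le e^{y-1}$.

To close the cycle, let $U=\prod_iu_i\ge F$ with $\rho_n^U<\infty$. For $y\in M_i$, let
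$\varphi_i(y)$ be the supremum of $\E[u_i(X)]$ over finitely supported $X$ with $\E[g_i(X)]=y$.
This is the usual envelope of moment theory \citep{K68}. Taking mixtures shows that $\varphi_i$ is
concave, and taking point masses shows that $u_i\le\varphi_i\circ g_i$. Since $\mu_i$ is
relatively interior, any $y\in M_i$ appears with some weight $\varepsilon>0$ in a convex
combination of points of $M_i$ equal to $\mu_i$. Hence
\[
c_i:=\varphi_i(\mu_i)\ge\varepsilon\varphi_i(y).
\]
As $u_i\not\equiv0$, every $c_i$ is positive. By independence $\prod_ic_i\le\rho_n^U$, so every
$c_i$ is finite, and therefore so is $\varphi_i$. A finite concave function has a supporting
affine function at each relatively interior point of its domain \citep[Theorem 23.4]{R70}. Write
the one at $\mu_i$ as $c_i\ell_i$. Then $\ell_i(\mu_i)=1$ and $0\le u_i\le c_i\,\ell_i\circ g_i$.
Thus $\ell\in\mathcal L$ and $e^{J(\ell)}\le\prod_ic_i\le\rho_n^U$.

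The last assertion holds because the extreme points of $\conv K$ lie in $K$, and each point of $K$
is a finite convex combination of them \citep[Section 18]{R70}.
\end{proof}

\section{Solving the variational problem for Hoeffding's inequality.}\label{sec:hoeffding}

From now on, $\X=[0,1]$, $g_i(x)=x$ and $F=\mathbf 1_S$, where
\[
S=\Big\{x\in[0,1]^n:\sum_{i=1}^nx_i\ge s\Big\},\qquad s=\sum_{i=1}^n\mu_i+nt,\qquad t\ge0 .
\]
We assume $s\le n$, since otherwise $S$ is empty. Write
\[
s=k+\theta,\qquad k\in\{0,\ldots,n-1\},\qquad\theta\in(0,1],\qquad d=n-1-k,
\]
and let $h_z(y)=y+(1-y)z$ be the affine function with $h_z(0)=z$ and $h_z(1)=1$. For $z\ge0$,
define
\begin{equation}\label{eq:R}
R(z)=\frac{\prod_{i=1}^nh_z(\mu_i)}{z^d\,h_z(\theta)} .
\end{equation}
We use $0^0=1$, and $R(0)=+\infty$ if $d\ge1$. Then $R$ is continuous with values in
$(0,+\infty]$, and $R(1)=1$.

\subsection{A formula for arbitrary means.}

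The only inequality we need is the following.

\begin{lemma}\label{lem:bernoulli}
For all $z\ge0$ and $x\in[0,1]^n$, we have
$\prod_{i=1}^nh_z(x_i)\ge z^d\,h_z\big(\sum_{i=1}^nx_i-k\big)$.
\end{lemma}

\begin{proof}
By continuity, assume $z>0$. Let $N$ count the failures in $n$ independent trials with success
probabilities $x_1,\ldots,x_n$, so that $\E[N-d]=1-(\sum_ix_i-k)$. Bernoulli's inequality
$z^j\ge1+j(z-1)$ holds for every $j\in\mathbb Z$, since $z^j$ is convex on $(0,\infty)$. Hence
\[
\prod_{i=1}^nh_z(x_i)=z^d\,\E[z^{N-d}]\ge z^d\big(1+(z-1)\E[N-d]\big)
=z^d\,h_z\Big(\sum_{i=1}^nx_i-k\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
For any $n\ge1$ and any means $\mu_1,\ldots,\mu_n\in(0,1)$,
\[
\rvar=\min_{0\le z\le1}R(z).
\]
If $z$ is a minimizer, then~\eqref{eq:var} is solved by the equal factors
$\ell_1=\cdots=\ell_n=h_z/(z^dh_z(\theta))^{1/n}$.
\end{theorem}

\begin{proof}
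\emph{Upper bound.} Let $z\in[0,1]$ with $R(z)<\infty$. The function $h_z$ is nondecreasing, so
Lemma~\ref{lem:bernoulli} gives $\prod_ih_z(x_i)\ge z^dh_z(\theta)$ on $S$. The equal factors in
the statement are therefore feasible, with value $R(z)$.

\emph{Lower bound.} Let $\ell$ be feasible. Since $(1,\ldots,1)\in S$, each $\ell_i(1)$ is
positive, so $\ell_i=\ell_i(1)h_{z_i}$ for some $z_i\ge0$. Relabeling the indices changes neither
$S$ nor $R$, so we may assume $z_1\le\cdots\le z_n$. Put $z=z_{d+1}$ and consider the point
\[
x^\star=(\underbrace{0,\ldots,0}_{d},\ \theta,\ \underbrace{1,\ldots,1}_{k})\in S .
\]
Feasibility gives $\prod_i\ell_i(x_i^\star)\ge1$. In particular no factor vanishes, and
\[
\prod_{i=1}^n\ell_i(\mu_i)\ \ge\ \prod_{i=1}^n\frac{\ell_i(\mu_i)}{\ell_i(x_i^\star)}
=\prod_{i\le d}\Big(\frac{\mu_i}{z_i}+1-\mu_i\Big)\cdot\frac{h_z(\mu_{d+1})}{h_z(\theta)}
\cdot\prod_{i>d+1}\big(\mu_i+(1-\mu_i)z_i\big)\ \ge\ R(z).
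\]
The last step replaces each $z_i$ by $z$, using $z_i\le z$ in the first product and $z_i\ge z$ in
the second. If $z\le1$, we are done. If $z>1$, then $h_z$ is decreasing and
$\sum_i\mu_i-k\le\theta$. Lemma~\ref{lem:bernoulli} at $x=(\mu_1,\ldots,\mu_n)$ then gives
$R(z)\ge1=R(1)$.
\end{proof}

It remains to read off the assertions of (B).

\subsection{Comparison with the Chernoff and Hoeffding bounds.}

The Chernoff bound is $\rexp=\inf_{\lambda\ge0}e^{-\lambda s}\prod_i(1-\mu_i+\mu_ie^\lambda)$.
With $z=e^{-\lambda}$, it is the infimum over $(0,1]$ of $C(z)=z^{s-n}\prod_ih_z(\mu_i)$.

\begin{corollary}\label{cor:compare}
We have $\rho_n\le\rvar\le\rexp\le e^{-2nt^2}$. For $t>0$, the equality $\rvar=\rexp$ holds if and
only if $s$ is an integer.
\end{corollary}

\begin{proof}
The first inequality follows from~\eqref{eq:constant}. Since $n-s=d+1-\theta$,
\[
R(z)=C(z)\,\frac{z^{1-\theta}}{\theta+(1-\theta)z}.
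\]
By the weighted arithmetic-geometric mean inequality, the fraction is at most $1$, with equality
exactly when $\theta=1$ or $z=1$. Thus $\rvar\le\rexp$, with equality for integer $s$. If
$\theta<1$ and $t>0$, then $C(0^+)=+\infty$ and $C'(1)=nt>0$. In that case $C$ attains its minimum
in $(0,1)$, where $R<C$.

The last inequality is Hoeffding's computation. The function $f(\lambda)=\log C(e^{-\lambda})$ has
$f(0)=0$, $f'(0)=-nt$ and $f''=\sum_iq_i(1-q_i)\le n/4$, where
$q_i=\mu_ie^\lambda/(1-\mu_i+\mu_ie^\lambda)$. Hence $f(4t)\le-2nt^2$.
\end{proof}

\subsection{Tractability and extremal distributions.}

\begin{corollary}\label{cor:convex}
For arbitrary means, $R$ is a convex function of $w=z/h_z(\theta)$. Hence $\rvar$ is the minimum
of an explicit convex function on $[0,1]$.
\end{corollary}

\begin{proof}
The map $z\mapsto w$ is an increasing bijection of $[0,1]$, and
$b=1/h_z(\theta)=(1-(1-\theta)w)/\theta$ is positive and affine in $w$. Take $N$ as in
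Lemma~\ref{lem:bernoulli} with $x_i=\mu_i$. The function $\psi(z)=\E[z^{N-d}]$ is convex, and
$R=b\,\psi(w/b)$ is its perspective, which is jointly convex in $(w,b)$
\citep[Section 3.2.6]{BV04}.
\end{proof}

\paragraph{Number of constraints.}
Corollary~\ref{cor:convex} makes the finite programs of (B) unnecessary, but they also follow
directly. Apart from nonnegativity of the factors, the lower bound in Theorem~\ref{th:main} used
the convex constraint $-\sum_i\log\ell_i(x_i)\le0$ only at $(1,\ldots,1)$ and at permutations of
$x^\star$. Keeping only these constraints therefore leaves the value of~\eqref{eq:var} unchanged.
So does requiring equal factors within blocks, since our solution has equal factors. With one
block, two distinct constraints remain. With two blocks at most $2n+1$ remain, improving on
$O(n^2)$: a permutation of $x^\star$ matters only through the number of zeros in the first block
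and the block that contains $\theta$. Finally, the objective can be replaced by the linear function
$\sum_i(\ell_i(\mu_i)-1)$. By the arithmetic-geometric mean inequality, the minimum is then
$n((\rvar)^{1/n}-1)$, attained at $\ell_i=(\rvar)^{1/n}h_z/h_z(\mu_i)$ for $z$ minimizing $R$.

\paragraph{Extremal distributions.}
By~\eqref{eq:constant}, the optimal product-function of Theorem~\ref{th:main} has expectation
$\rvar$ under every product distribution with the prescribed means. In particular,
$\bigotimes_i((1-\mu_i)\delta_0+\mu_i\delta_1)$ is extremal for it, for every $t$.

\subsection{Equal means: closed form and large deviations.}

Assume that $\mu_1=\cdots=\mu_n=\mu$. Let $\nu=\mu+t$ and
$\kl(\nu,\mu)=\nu\log\frac\nu\mu+(1-\nu)\log\frac{1-\nu}{1-\mu}$, with $0\log0=0$.

\begin{corollary}\label{cor:closed}
For every $n$, we have $\rvar=R(z_\star)$, where $z_\star$ is the largest root in $[0,1]$ of
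\[
P(z)=k(1-\mu)(1-\theta)\,z^2+\big[(k+1)\theta(1-\mu)-(d+1)\mu(1-\theta)\big]z-d\mu\theta .
\]
\end{corollary}

\begin{proof}
For $z>0$,
\[
(\log R)'(z)=\frac{n(1-\mu)}{h_z(\mu)}-\frac dz-\frac{1-\theta}{h_z(\theta)}
=\frac{P(z)}{z\,h_z(\mu)\,h_z(\theta)} .
\]
The polynomial $P$ is convex, with $P(0)\le0\le nt=P(1)$. So $z_\star$ exists, $P\le0$ on
$[0,z_\star]$, and $P\ge0$ on $[z_\star,1]$.
\end{proof}

\begin{corollary}\label{cor:ld}
For fixed $\mu$ and $t$, the sequences $\frac1n\log\rho_n$, $\frac1n\log\rvar$ and
$\frac1n\log\rexp$ all converge to $-\kl(\nu,\mu)$.
\end{corollary}

\begin{proof}
Evaluating $C$ at $z=\frac{\mu(1-\nu)}{\nu(1-\mu)}$, as a limit if $\nu=1$, gives
$\rexp\le e^{-n\kl(\nu,\mu)}$. For the converse we use the classical binomial estimate. The
integer $j=\lceil n\nu\rceil$ is a mode of $\mathrm{Bin}(n,j/n)$, so
\[
\rho_n\ge\Prob(\mathrm{Bin}(n,\mu)=j)=e^{-n\kl(j/n,\mu)}\,\Prob(\mathrm{Bin}(n,j/n)=j)
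\ge\frac{e^{-n\kl(j/n,\mu)}}{n+1}.
\]
Since $j/n\to\nu$, the claim follows from Corollary~\ref{cor:compare}.
\end{proof}

\section{Conclusion and future works.}

\paragraph{Conclusion.}
In Hoeffding's setting, the best product-function can be taken with identical affine factors,
whatever the means. Bernoulli's inequality shows that it dominates the tail indicator, and one test
point shows that it is optimal. The result is the Chernoff bound with its normalization $z^{n-s}$
replaced by the linear interpolation $\theta z^d+(1-\theta)z^{d+1}$.

\paragraph{Future works.}
The sorting step needs the tail event to be invariant under permutations. For sums with unequal
weights, Theorem~\ref{th:general} still applies, but we do not know a formula comparable to
Theorem~\ref{th:main}. The same question arises when second moments are prescribed.

\appendix

\section{The case of two variables with equal means.}\label{app:two}

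Let $n=2$ in Corollary~\ref{cor:closed}. If $\nu\le\frac12$, then $(k,d,\theta)=(0,1,2\nu)$ and
$P(z)=2[(\mu\nu+t)z-\mu\nu]$. If $\nu>\frac12$, then $(k,d,\theta)=(1,0,2\nu-1)$ and
$P(z)=2z[(1-\mu)(1-\nu)z-(1-2\nu+\mu\nu)]$. Substituting the largest root into~\eqref{eq:R} gives
\[
(z_\star,\ \rho_2^{\rm var})=
\begin{cases}
\Big(\dfrac{\mu\nu}{\mu\nu+t},\ \ 1-\dfrac{t^2}{\nu^2}\Big)
 &\text{if }\nu\le\frac12,\\[3mm]
\Big(\dfrac{1-2\nu+\mu\nu}{(1-\mu)(1-\nu)},\ \ 1-\dfrac{t^2}{(1-\nu)^2}\Big)
 &\text{if }\frac12<\nu\le\frac1{2-\mu},\\[3mm]
\Big(0,\ \ \dfrac{\mu^2}{2\nu-1}\Big)
 &\text{if }\frac1{2-\mu}<\nu\le1 .
\end{cases}
\]
The optimal factor is $\alpha_\star+\beta_\star x$, with
$(\alpha_\star,\beta_\star)=(z_\star,1-z_\star)/\sqrt{z_\star^dh_{z_\star}(\theta)}$. The condition
$\nu\le\frac1{2-\mu}$ is equivalent to $t\le\frac{(1-\mu)^2}{2-\mu}$, so these are the three
regimes of \citet[Appendix B.3]{MTB24}.

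\section{Corrections to the original statements.}\label{app:diff}

A reader comparing our statements with those of \citet{MTB24} will find four differences.
\begin{enumerate}
\item Their Equation (18) identifies the constrained program with linear objective with the
logarithm of the bound. As shown above, its value is $n((\rvar)^{1/n}-1)$. The formula
$\log\rvar=\inf J$ is not affected.
\item In their Appendix B.3, the first regime should have $\alpha_\star=\sqrt{\mu/(\mu+2t)}$, and
the third should have $\beta_\star=1/\sqrt{2\nu-1}$.
\item Their Corollary 1 concerns the worst case over distributions, as its proof indicates; it
fails for constant variables. The limit is $-\kl(\nu,\mu)$, as in Corollary~\ref{cor:ld}.
\item Optimal factors can be taken affine but need not be. For $n=1$, the function $F$ is itself
an optimal product-function.
\end{enumerate}

\end{document}
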